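\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Logarithmically Many Data Points Determine a Randomly Perturbed Weakly Convex Data-embedded Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data-embedded program approximates a probable event constrained optimization problem by imposing its constraints at $D$ probable data points. If the program is convex in $n$ variables, $n+1$ of these points determine its optimal value. If it is nonconvex, all $D$ may be needed. This paper shows that, for weakly convex functions on a compact convex domain, a random perturbation reduces this number to order $\log D$.

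Consider a minimax program whose functions become convex after adding $\frac L2\|x'\|^2$, where $x'\in[-R,R]^r$ consists of $r$ of the variables. Add to its cost a linear term whose coefficients are independent and uniform on $[-\sigma,\sigma]$. Then, for every data set, the exact global solution of the perturbed program is determined by $O_r(n^2(1+LR/\sigma)^{r/2}\log D)$ data points in expectation. For fixed $n$ this order is optimal when $LR\ge8\sigma$ and $D$ is large. For general weakly convex constraints, an $O(\log D)$ bound holds with any prescribed probability below one if the right-hand side is perturbed as well. A randomized exchange algorithm finds the data points, calling a global solver only on the selected data and a convex solver on the full data.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Probable event constrained optimization (PECO), introduced by Li \cite{Li22}, requires $g(x,\xi)\le0$ for every $\xi\in\R^u$ in the set $\Xi_\alpha$ of outcomes whose probability is at least $\alpha$. It is solved through a data-embedded deterministic approximation (DeDA), in which $\Xi_\alpha$ is replaced by probable historical data points. The method is intended for nonconvex engineering models, where each embedded point is expensive. Its usefulness therefore rests on one question: \emph{how many data points are needed to determine the solution of a nonconvex program?}

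For convex programs Helly's theorem gives an answer that depends only on the number $n$ of decision variables. In \cite[Subsubsection 3.4.1]{Li22}, $n$ is proposed as a working estimate beyond the convex case. The sequel \cite{Li26} bases the nonconvex theory on solution-determining data sets. It observes that the bounds this theory needs may not exist in general, and suggests estimating them by machine learning. The same obstacle is known in scenario optimization, where the smallest support list of a nonconvex program can be the whole sample \cite{Gallo26}.

This paper answers the question for global solutions of weakly convex programs, in the sense of smoothed analysis. The answer grows with the number $D$ of data points, and its order is $\log D$.

\subsection{The proposed method}
Let $\cD$ be the set of distinct probable data points, with $D=|\cD|\ge2$. We take it as given and assume nothing about how it was generated. For a nonempty $\cS\subseteq\cD$, a tilt $c\in\R^n$ and a shift $b\in\R$, consider
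\begin{equation}\label{deda}
\textbf{DeDA}(\cS):\qquad \min_{x\in X}\ f(x)-c\cdot x\quad\text{s.t.}\quad g_j(x,\xi)\le b\quad(\xi\in\cS,\ j=1,\dots,m).
\end{equation}
The unperturbed program has $c=0$ and $b=0$. We first study the minimax program
\begin{equation}\label{mm}
\textbf{MM}(\cS):\qquad v_\cS=\min_{x\in X}\ \{F_\cS(x)-c\cdot x\},\qquad F_\cS(x)=\max_{\xi\in\cS}F(x,\xi),
\end{equation}
and then reduce \eqref{deda} to it.

\begin{definition}[on determining data sets]\label{def:det}
A set $\cS\subseteq\cD$ is \emph{determining} if the programs with data $\cS$ and $\cD$ have the same optimal value and the same global solutions. An infeasible program has value $+\infty$. The smallest size of a determining set is denoted by $B$.
\end{definition}

This is the notion of \cite{Li26}, specialized to a global solver. Write $x=(x',x'')$ and $c=(c',c'')$ with $x',c'\in\R^r$ and $1\le r\le n$.

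\medskip\noindent\textbf{Assumption 1.} \emph{The set $X\subset\R^n$ is nonempty, compact and convex, and $x'\in[-R,R]^r$ on $X$. Each function of $x$ in the program, namely $F(\cdot,\xi)$, or $f$ and $g_j(\cdot,\xi)$, is continuous and becomes convex after adding $\frac L2\|x'\|^2$, where $L>0$. The tilt $c$ is uniform on $[-\sigma,\sigma]^n$, where $\sigma>0$.}
\medskip

With $r=n$, the condition on the functions holds whenever their gradients are $L$-Lipschitz. A smaller $r$ expresses that only some variables enter nonconvexly. We put
\[
\Lambda=1+LR/\sigma .
\]
Norms are Euclidean, logarithms are natural, and $C_r$ denotes a constant depending only on $r$.

The proposed method alternates between two programs. It solves the nonconvex program on the data selected so far. It then solves a convex proximal program on all the data, at a randomly displaced center, and embeds the at most $n+1$ points that determine the value of that convex program.

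\subsection{Related work}
Bounds for convex programs go back to Levin \cite{Levin69} and, in scenario optimization, to Calafiore and Campi \cite{CC05}. Nonconvex scenario theory \cite{CGR18,GC25} certifies a solution from the size of a support list, which is measured after the program has been solved. Helly-type theorems for nonconvex sets give a priori bounds when all intersections have few convex components \cite{Amenta96} or bounded Betti numbers \cite{Goaoc17}. Complements of intervals on a line already violate these hypotheses. Approximate versions such as \cite{Demouth09} have bounds that diverge as the tolerance tends to zero.

Our algorithm belongs to the family of exchange methods \cite{BF76}; Clarkson's algorithm \cite{Clarkson95} is a randomized relative for programs of bounded combinatorial dimension. Counting nearly optimal cells at each scale is familiar from the cluster problem in global optimization \cite{DK94} and from instance-dependent complexity bounds \cite{BCG21}. Such counts bound the work needed for a positive tolerance. For an exact solution infinitely many scales must be controlled, and this is the main difficulty here.

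Tilts and right-hand-side shifts are the classical perturbations for generic optimality conditions \cite{SR79}. Averaging a worst-case instance over a perturbation is the smoothed analysis of Spielman and Teng \cite{ST04}; see \cite{BV06} for random linear costs in discrete optimization. The proofs also borrow Moreau envelopes \cite{RW98}, the covering idea behind economic cap coverings \cite{BL88}, entropy increments along dyadic partitions (see, e.g., \cite{HS12}), and the almost everywhere calmness of value functions \cite{Clarke76}.

\subsection{Contributions}
First, we prove that under Assumption 1 the minimax program has $\E B\le C_rn^2\Lambda^{r/2}\log D$. The bound does not involve the dimension $u$ of the uncertainty, the distribution of the data, or any algebraic description of the functions. To our knowledge, no a priori bound sublinear in $D$ was available in this generality.

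Second, we show that the result is sharp. A quadratic example matches the dependence on both $D$ and $\Lambda$ when $LR\ge8\sigma$ and $D$ is large. Hence no bound in terms of $n$ alone holds, even after perturbation. If the gradients are only H\"older continuous, a power of $D$ can be needed.

Third, the upper bound is attained by an algorithm that needs no prior knowledge of the solution, and it extends to \eqref{deda} when $b$ is random too. For comparison, the strategic data selection of \cite{Li22} keeps up to order $\eta^{-u}$ points at resolution $\eta$ and gives an approximate solution.

\section{Determining Data Sets of Nonconvex Programs}

\subsection{Illustrative examples of Definition \ref{def:det}}
Two examples explain the perturbations.

In \eqref{mm}, let $X=[0,1]$, $F(x,\xi)=-(x-\xi)^2$, $c=0$ and $\cD=\{(k-\frac12)/D:1\le k\le D\}$. The value is $-1/(4D^2)$. Removing any data point lowers it to at most $-1/D^2$. Thus $B=D$ without a tilt.

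In \eqref{deda}, let $X=[0,2]$, $f(x)=x$, $g(x,\xi)=D^{-2}-(x-\xi)^2$, $b=0$ and $\cD=\{k/D:0\le k<D\}$. For every $|c|<1$ the solution is $x=1$, where only one data point is active. Removing any $\xi$ makes the cheaper decision $x=\xi$ feasible. Thus $B=D$ for all these tilts, so general constraints also need the shift. The example shows as well that active data points need not determine a global solution.

\subsection{Lower bounds that survive perturbation}
Call $\cD\subset X$ \emph{$h$-dense} if every point of $X$ is within distance $h$ of it. A grid shows that $[-R,R]^r$ contains a $2\sqrt r\,RD^{-1/r}$-dense set of $D$ points.

\begin{proposition}[on a quadratic program]\label{pro:lower}
Let $n=r$, $X=[-R,R]^r$, $LR\ge8\sigma$ and
\[
F(x,\xi)=\frac{\sigma}{R}\|x\|^2-\frac L2\|x-\xi\|^2 .
\]
If $D\ge(8rLR/\sigma)^r$ and $\cD$ is $2\sqrt r\,RD^{-1/r}$-dense, then for every $c\in[-\sigma,\sigma]^r$,
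\[
B\ \ge\ \frac12\Big(\frac{LR}{72\sigma}\Big)^{r/2}\log D .
\]
For i.i.d.\ uniform data in $X$, the same inequality holds with probability tending to one as $D\to\infty$.
\end{proposition}

The proof is in Appendix A.1. Differentiability, which is the standing assumption of \cite{Li22}, is not enough for a logarithmic bound.

\begin{proposition}[on H\"older continuous gradients]\label{pro:holder}
Let $1<p<2$, $X=[-1,1]^n$ and $F(x,\xi)=\frac12\|x\|^2-\|x-\xi\|^p$. If $D$ is large and $\cD$ is $2\sqrt n\,D^{-1/n}$-dense, then $B\ge(4\sqrt n)^{-n}D^{1-p/2}$ for every $c\in[-\frac12,\frac12]^n$.
\end{proposition}

The proof is in Appendix A.2.

\section{Exact Strategic Data Selection for Minimax Programs}

\subsection{The proximal program}
For a center $z\in\R^r$ define
\begin{equation}\label{prox}
M_\cS(z)=\min_{x\in X}\ \{F_\cS(x)-c''\cdot x''+L\|x'-z\|^2\}.
\end{equation}
Under Assumption 1 this is a convex program. It does not involve $c'$.

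\begin{proposition}[on the proximal program]\label{pro:prox}
Under Assumption 1 the following hold.
\begin{enumerate}
\item Each $M_\cS$ has a $2L$-Lipschitz gradient.
\item We have $\min_z\{M_\cS(z)-c'\cdot z\}=v_\cS-\|c'\|^2/(4L)$. The minimizers are the points $x'+c'/(2L)$, where $x$ solves $\mathrm{MM}(\cS)$.
\item Every inclusion-minimal nonempty $I\subseteq\cD$ with $M_I(z)=M_\cD(z)$ has at most $n+1$ elements.
\item Almost surely, every $\mathrm{MM}(\cS)$ has a unique solution, and $\cS$ is determining whenever $v_\cS=v_\cD$.
\end{enumerate}
\end{proposition}

The proof is in Appendix B.1. Let $I(z)$ be a set of at most $n+1$ data points with $M_{I(z)}(z)=M_\cD(z)$, chosen by a fixed Borel rule from $(z,c'')$. One such rule scans $\cD$ in a fixed order and deletes each point whose deletion leaves the value of \eqref{prox} unchanged.

\subsection{The algorithm and the number of embedded data points}

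\noindent\textbf{Algorithm 1} (of strategic data selection by proximal exchange). Given $\cD$, $c$ and $\varepsilon\ge0$:
\begin{enumerate}
\item Set $\cS=I(c'/(2L))$.
\item Find a global solution $x$ of $\mathrm{MM}(\cS)$ and set $z=x'+c'/(2L)$.
\item Compute $\gamma=M_\cD(z)-M_\cS(z)$. If $\gamma\le\varepsilon$, stop, and report $\cS$ and a minimizer $\hat x$ of the program defining $M_\cD(z)$.
\item Draw $\tilde z$ uniformly from the ball of radius $\frac14\sqrt{\gamma/(2L)}$ about $z$. Add $I(\tilde z)$ to $\cS$ and return to step 2.
\end{enumerate}

An execution of step 4 is called a \emph{round}, and $T$ denotes the number of rounds. Thus $|\cS|\le(n+1)(T+1)$. Expectations are over $c$ and the draws in step 4.

\begin{theorem}[on the number of embedded data points]\label{thm:main}
Suppose that \eqref{mm} satisfies Assumption 1.
\begin{enumerate}
\item If $\varepsilon=0$, Algorithm 1 almost surely returns a determining set, and
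\[
\E T\le C_r\,n\,\Lambda^{r/2}\log D,\qquad \E B\le\E|\cS|\le C_r\,n^2\Lambda^{r/2}\log D .
\]
\item If $\varepsilon>0$, then $F_\cD(\hat x)-c\cdot\hat x\le v_\cD+\varepsilon$, and
\[
\E T\le C_r\,\Lambda^{r/2}\log(2+LR^2/\varepsilon).
\]
\end{enumerate}
\end{theorem}

The proof occupies Appendices B.2--B.7. Combining part 1 with Proposition \ref{pro:lower}, after adding dummy variables if $n>r$, gives the exact order.

\begin{corollary}[on the smoothed size of a determining set]
Fix $n\ge r\ge1$. For $LR\ge8\sigma$ and $D\ge(8rLR/\sigma)^r$, the supremum of $\E B$ over all minimax programs satisfying Assumption 1 is of order $(LR/\sigma)^{r/2}\log D$, with constants depending only on $n$.
\end{corollary}

\subsection{Discussion}
Regard $I(z)$ as the color of $z$. The coloring has at most $D^{n+1}$ colors and does not depend on $c'$. The algorithm continues only when it finds a nearly optimal cube that contains none of the colors already embedded.

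The random tilt limits the expected number of nearly optimal cubes to $C_r\Lambda^{r/2}$ at each scale, which proves part 2. For part 1, note that the distribution of colors in a cube has entropy at most $(n+1)\log D$. As the cube shrinks to a random point, this distribution can change substantially only $O(n\log D)$ times on average. While it stays nearly constant, a few random colors serve all the scales involved, however many there are. This is the purpose of the random displacement in step 4.

\section{General Constraints and Application to PECO}

\subsection{General constraints}
Let $b$ be uniform on $[-\tau,0]$, where $\tau>0$, and independent of $c$. This shift only tightens the constraints. Let $\omega>0$ bound the oscillation of $f(x)-c\cdot x$ on $X$ for all $c\in[-\sigma,\sigma]^n$. Given $\delta\in(0,1)$, put
\begin{equation}\label{pen}
\lambda=\frac{2\omega}{\tau\delta},\qquad F(x,\xi)=f(x)+\lambda\max_j\,(g_j(x,\xi)-b)_+,\qquad \Lambda_\delta=1+\frac{(1+\lambda)LR}{\sigma}.
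\end{equation}

\begin{theorem}[on nonconvex DeDA]\label{thm:deda}
Suppose that \eqref{deda} satisfies Assumption 1 and that $b$ is as above. Run Algorithm 1 on \eqref{pen} with $\varepsilon=0$ and with $(1+\lambda)L$ in place of $L$. Then
\[
\E|\cS|\le C_r\,n^2\Lambda_\delta^{r/2}\log D,
\]
and $\cS$ is determining for \eqref{deda} with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix C.1. No constraint qualification is assumed, and the program may be infeasible. The order $\log D$ is again necessary: Proposition \ref{pro:lower} holds for every small tilt, so it also applies to the epigraph form of its program.

\subsection{Application to PECO}
By the \emph{perturbed PECO} we mean \eqref{deda} with $\cS=\Xi_\alpha$. The first corollary is a nonconvex counterpart of the exact-recovery bound in \cite[Subsection 3.2]{Li22}. It needs no estimate of the number of boundary-forming data points.

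\begin{corollary}[for integer $\xi$]\label{cor:int}
Let $\xi$ be discrete, $\alpha\le\frac12$ and $\Xi_\alpha\ne\emptyset$. Assume the hypotheses of Theorem \ref{thm:deda} for the points of $\Xi_\alpha$. Draw $N$ i.i.d.\ data points from the law of $\xi$ conditioned on $\Xi_\alpha$, independently of $(c,b)$. Then DeDA on these points has the same value and global solutions as the perturbed PECO with probability at least
\[
1-\delta-C_r\,n^2\Lambda_\delta^{r/2}\log(1/\alpha)\,e^{-\alpha N}.
\]
\end{corollary}

\begin{corollary}[for continuous $\xi$]\label{cor:cont}
Let $\Xi_\alpha$ be nonempty and compact, and let $g$ be jointly continuous. Assume the hypotheses of Theorem \ref{thm:deda} for the points of $\Xi_\alpha$. Run Algorithm 1 with $\cD=\Xi_\alpha$, tolerance $\varepsilon>0$, penalty $2\lambda$ in \eqref{pen}, and $(1+2\lambda)L$ in place of $L$. The expected number of embedded scenarios is at most
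\[
C_r\,n\,\Lambda_\delta^{r/2}\log\big(2+(1+\lambda)LR^2/\varepsilon\big).
\]
With probability at least $1-\delta$, either the perturbed PECO is infeasible, or $\hat x$ exceeds its optimal value by at most $\varepsilon$ and violates its constraints by at most $\varepsilon/\lambda$ on all of $\Xi_\alpha$.
\end{corollary}

The proofs are in Appendices C.2 and C.3.

\section{Conclusion}
A weakly convex data-embedded program can depend on all of its data. After a random perturbation, logarithmically many data points determine its exact global solution, and this order cannot be improved.

The exact statements concern the perturbed program, and Subsection 2.1 shows that this restriction is necessary. They count embedded data points and calls to a global solver, and do not bound the cost of those calls. Exponential dependence on $r$ is unavoidable by Proposition \ref{pro:lower}. We have not optimized $C_r$, and we do not know whether the factor $n^2$ is optimal.

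\appendix

\section{Proofs in Section 2}

\subsection{Proof of Proposition \ref{pro:lower}}
Let $\cD$ be $h$-dense. Put $\mu=2\sigma/R$, $a=c/\mu\in[-R/2,R/2]^r$ and $\vartheta=\sqrt{\mu/L}\le\frac12$. Then
\[
F_\cS(x)-c\cdot x+\frac\mu2\|a\|^2=\frac\mu2\|x-a\|^2-\frac L2\dist(x,\cS)^2 .
\]
For $\cS=\cD$ the right side is at least $-Lh^2/2$. Hence a determining set satisfies
\[
\dist(x,\cS)\le\varrho(x):=\vartheta\|x-a\|+h\qquad(x\in X).
\]
The function $\varrho$ is $\frac12$-Lipschitz. So $\|x-\xi\|\le\varrho(x)$ implies $\|x-\xi\|\le2\varrho(\xi)$ and $\varrho(x)\ge\frac23\varrho(\xi)$. For fixed $\xi$, the integral of $\varrho^{-r}$ over such $x$ is therefore at most $3^r\upsilon_r$, where $\upsilon_r$ is the volume of the unit ball. Integrating over $h/\vartheta\le\|x-a\|\le R/2$ gives
\[
\int_X\varrho^{-r}\ge r\upsilon_r(2\vartheta)^{-r}\log\frac{\vartheta R}{2h},
\qquad\text{so}\qquad
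B\ge r(6\vartheta)^{-r}\log\frac{\vartheta R}{2h}.
\]
Here $(6\vartheta)^{-r}=(LR/(72\sigma))^{r/2}$. For $h=2\sqrt r\,RD^{-1/r}$, the assumption on $D$ gives $r\log(\vartheta R/(2h))\ge\frac12\log D$.

Uniform i.i.d.\ data are $RD^{-2/(3r)}$-dense with probability tending to one, by a union bound over the cells of a grid. This gives the last assertion. \qed

\subsection{Proof of Proposition \ref{pro:holder}}
Let $h=2\sqrt n\,D^{-1/n}$, with $D$ so large that $h^{p/2}\le\frac12$. As in A.1, a determining set satisfies $\dist(x,\cS)^p\le\frac12\|x-c\|^2+h^p$ on $X$. The balls of radius $2h$ about its points thus cover the ball of radius $h^{p/2}$ about $c$. Comparing volumes gives $B\ge2^{-n}h^{-n(1-p/2)}$, which implies the claim. \qed

\section{Proofs in Section 3}

\subsection{Proof of Proposition \ref{pro:prox}}
The function $M_\cS(z)-L\|z\|^2$ is a minimum of affine functions, so it is concave. Also
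\[
M_\cS(z)+L\|z\|^2=\min_{x\in X}\Big\{F_\cS(x)+\frac L2\|x'\|^2-c''\cdot x''+\frac L2\|x'-2z\|^2\Big\}
\]
is a partial minimum of a jointly convex function, so it is convex. Together these facts give part 1.

Part 2 follows from the identity
\begin{equation}\label{square}
L\|x'-z\|^2-c'\cdot z+\frac{\|c'\|^2}{4L}=-c'\cdot x'+L\Big\|z-x'-\frac{c'}{2L}\Big\|^2 .
\end{equation}

For part 3, the convex sets $\{x\in X:F(x,\xi)-c''\cdot x''+L\|x'-z\|^2<M_\cD(z)\}$, $\xi\in I$, have empty intersection. By Helly's theorem some $n+1$ or fewer of them do. Minimality gives the claim.

For part 4, $v_\cS$ is a finite concave function of $c$, and $-x$ is a supergradient for each solution $x$. The solution is therefore unique for almost every $c$, simultaneously for the finitely many $\cS$. If $v_\cS=v_\cD$, the solution of $\mathrm{MM}(\cD)$ also solves $\mathrm{MM}(\cS)$, since $F_\cS\le F_\cD$. \qed

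\subsection{The cubes visited by Algorithm 1}
Replace $x$ by $2Lx/\sigma$, $F$ by $2LF/\sigma^2$, and $c$ by $c/\sigma$. This preserves the algorithm, $\Lambda$ and $LR^2/\varepsilon$. We may thus assume
\[
L=\tfrac12,\qquad\sigma=1,\qquad R+1\le2\Lambda .
\]
Condition on $c''$, and from now on write $c$ for $c'$, which is uniform on $[-1,1]^r$. Below, $C$ denotes constants depending only on $r$, and $|\cdot|$ denotes volume for subsets of $\R^r$. Put $M=M_\cD$ and
\[
\Delta(z)=\Delta_c(z)=M(z)-c\cdot z+M^*(c)\ge0,\qquad M^*(c)=\max_y\{c\cdot y-M(y)\}.
\]
For almost every $c$, the function $\Delta$ has a unique zero $z^*=\nabla M^*(c)$. It lies in $[-2\Lambda,2\Lambda]^r$ by Proposition \ref{pro:prox}. Since $c=\nabla M(z^*)$ and $\nabla M$ is $1$-Lipschitz,
\begin{equation}\label{density}
\PP[z^*\in A]\le|A|\qquad\text{for Borel sets }A .
\end{equation}
A nonnegative function with $1$-Lipschitz gradient satisfies
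\begin{equation}\label{glaeser}
\|\nabla M(z)-c\|^2=\|\nabla\Delta(z)\|^2\le2\Delta(z).
\end{equation}
Consequently $\sqrt\Delta$ is $1$-Lipschitz.

Let $\cS_t,z_t,\gamma_t,\tilde z_t$ be the quantities in round $t$, where $\cS_t$ is the set before the addition. Put $\rho_t=\sqrt{\gamma_t}$.

\begin{lemma}\label{lem:round}
We have $\Delta(z_t)\le\rho_t^2$. If $I(z)\subseteq\cS_t$, then $\|z-z_t\|\ge\rho_t$.
\end{lemma}
\begin{proof}
The point $z_t$ minimizes $M_{\cS_t}(z)-c\cdot z$, and $M_{\cS_t}\le M$. This gives the first claim. If $I(z)\subseteq\cS_t$, the nonnegative function $M-M_{\cS_t}$ vanishes at $z$, and so does its gradient. That gradient is $2$-Lipschitz, so $\gamma_t\le\|z-z_t\|^2$.
\end{proof}

Step 1 now gives $\rho_t\le\|z_t-c\|\le\sqrt r\,R$. Since $\|\tilde z_t-z_t\|\le\rho_t/4$, every round embeds a new data point, and $T\le D$.

We use the one-third trick (see \cite{HP13}). For each $a\in\{0,\frac13\}^r$, the cubes $2^{-k}([0,1)^r+i+(-1)^ka)$, with $k\in\mathbb Z$ and $i\in\mathbb Z^r$, form a nested dyadic system. Every axis-parallel cube of side $s$ lies in a cube of side at most $6s$ from one of these systems.

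Call a cube of these systems a \emph{root} if it meets $[-2\Lambda,2\Lambda]^r$ and its side is the least power of two not below $72\sqrt r\,\Lambda$. There are at most $4^r$ roots, each of volume at most $C\Lambda^r$.

In round $t$, choose a dyadic cube $P$ that contains the ball of radius $\|z_t-z^*\|+\rho_t$ about $z^*$ and has side at most $12$ times this radius. The radius is at most $3\sqrt r\,R$, so $P$ lies in a root of its own system. Assign the round to that root. Let $Q_t\ni z_t$ be the dyadic subcube of the root whose diameter $d$ satisfies
\[
\rho_t/8<d\le\rho_t/4 .
\]
We say that the round \emph{visits} $Q_t$. It suffices to bound the expected number of rounds assigned to one fixed root $Q_0$. All cubes below are dyadic subcubes of $Q_0$.

Suppose $z^*\in Q_0$. Let $\ell(Q)$ be the least $\ell\ge0$ for which the $\ell$th ancestor of $Q$ contains $z^*$. A cube $Q$ of diameter $d$ is \emph{relevant} if, with $C_0=108\sqrt r$,
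\begin{equation}\label{relevant}
\Delta(z)\le81d^2\quad\text{and}\quad2^{\ell(Q)}d\le C_0(\|z-z^*\|+d)\qquad\text{for all }z\in Q .
\end{equation}
If $z^*\notin Q_0$, no cube is relevant. Call $I(z)$ the \emph{color} of $z$, and let $p_Q$ be the law of the color of a uniform point of $Q$. These laws do not depend on $c$.

\begin{lemma}\label{lem:visit}
Every visited cube is relevant and is visited only once. No color of positive $p_{Q_t}$-mass has been drawn before round $t$. Given $c$ and the past, the law of $I(\tilde z_t)$ is at least $\kappa_0p_{Q_t}$, where $\kappa_0\in(0,1]$ depends only on $r$.
\end{lemma}
\begin{proof}
On $Q_t$ we have $\sqrt\Delta\le\rho_t+d\le9d$. The cube $P$ is an ancestor of $Q_t$ containing $z^*$, and its diameter is at most $12\sqrt r(\|z-z^*\|+9d)$ for every $z\in Q_t$. This proves \eqref{relevant}.

If $Q_s=Q_t$ with $s<t$, Lemma \ref{lem:round} gives the contradiction
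\[
4d\le\rho_t\le\|\tilde z_s-z_t\|\le\rho_s/4+d<3d .
\]
Finally, $Q_t$ lies in the ball from which $\tilde z_t$ is drawn and fills a fraction of it bounded below in terms of $r$. This and Lemma \ref{lem:round} give the last two claims.
\end{proof}

\subsection{Two estimates for the random tilt}
Let $A(z,h)=\{c\in[-1,1]^r:\Delta_c(z)\le h\}$, a compact convex set, and put
\[
\pi(z)=\sup_{h>0}h^{-r/2}|A(z,h)| .
\]

\begin{lemma}\label{lem:tilt}
For all $s,h>0$ and $z\in\R^r$,
\[
|\{\pi>s\}|\le Cs^{-2},\qquad\PP[\Delta(z)\le h,\ \|z-z^*\|\ge s]\le Ch^{(r+1)/2}/s .
\]
\end{lemma}
\begin{proof}
For each $z$ with $\pi(z)>s$, choose $h_z$ with $|A(z,h_z)|>sh_z^{r/2}$. These numbers are bounded above. By John's theorem, $A(z,h_z)$ contains an ellipsoid $c_z+E_z$, with $E_z$ centered at the origin and
\[
|E_z|\ge r^{-r}s\,h_z^{r/2}.
\]
Go through the dyadic ranges of $h_z$ in decreasing order. In each range select a maximal family of ellipsoids $c_z+\frac12E_z$ that are disjoint from each other and from those already selected. The selected ellipsoids are countably many and lie in $[-1,1]^r$, so $\sum|E_z|\le4^r$ over them.

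For every $y$ with $\pi(y)>s$ there are a selected $z$ with $h_y\le2h_z$ and a point $c\in A(y,h_y)\cap(c_z+\frac12E_z)$. For $e\in\frac12E_z$ we have $c+e\in A(z,h_z)$, and hence
\[
e\cdot(y-z)=\Delta_{c+e}(z)+\Delta_c(y)-\Delta_c(z)-\Delta_{c+e}(y)\le3h_z .
\]
Thus $y\in z+6h_zE_z^\circ$, where $E_z^\circ$ is the polar ellipsoid. This set has volume $Ch_z^r/|E_z|\le C|E_z|/s^2$. Summing over the selected $z$ proves the first estimate.

For the second, fix $z$ and put $\psi(c)=\Delta_c(z)$ on $\R^r$. This function is convex and nonnegative, with gradient $z^*-z$ almost everywhere. By \eqref{glaeser}, the set $\{\psi\le h\}$ lies in a ball of radius $\sqrt{2h}$. On its intersection with any line, $\psi$ has total variation at most $2h$. Integrating along coordinate lines gives $\int_{\{\psi\le h\}}\|\nabla\psi\|\le Ch^{(r+1)/2}$. Markov's inequality finishes the proof.
\end{proof}

Integrating the bound $|\{\pi>s\}\cap Q_0|\le\min\{|Q_0|,Cs^{-2}\}$ yields
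\begin{equation}\label{piint}
\int_{Q_0}\pi\le C|Q_0|^{1/2},\qquad\int_{Q_0}\pi^{3/2}\le C|Q_0|^{1/4}.
\end{equation}
The first condition in \eqref{relevant} gives
\begin{equation}\label{prel}
\PP[Q\text{ is relevant}]\le C\int_Q\pi .
\end{equation}

\subsection{Proof of part 2 of Theorem \ref{thm:main}}
In the original notation, \eqref{square} and part 2 of Proposition \ref{pro:prox} show that, at termination,
\begin{equation}\label{stop}
v_\cS\le v_\cD\le F_\cD(\hat x)-c\cdot\hat x\le v_\cS+\gamma .
\end{equation}
This proves the accuracy claim. In the normalized problem, every visited cube has diameter between $\sqrt\varepsilon/8$ and $\sqrt r\,R/4$. This range contains at most $C\log(2+R^2/\varepsilon)$ generations. By \eqref{piint} and \eqref{prel}, each generation has at most $C\Lambda^{r/2}$ relevant cubes in expectation. Lemma \ref{lem:visit} completes the proof. \qed

\subsection{Entropy estimates}
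Set
\[
H_0=(n+1)\log D,\qquad\theta=\tfrac1{48}\log(2\Lambda),\qquad\phi=\tfrac1{12}e^{-2\theta}.
\]
If $\theta>H_0$, then $T\le D\le(2\Lambda)^{1/96}$, and the bound in part 1 is immediate. We therefore assume $\theta\le H_0$.

In this subsection $\mathbf E$ and $\mathbf P$ refer to a uniform point $z\in Q_0$. Let $\cF_j$ be generated by the cubes of generation $j$, where $Q_0$ has generation $0$. Let $p_j=p_Q$ for the cube $Q\ni z$ of generation $j$, and put $p_j=p_0$ for $j<0$. Then $(p_j)$ is a bounded martingale. We write $p_\infty$ for its limit. There are at most $D^{n+1}$ colors, so the Shannon entropy satisfies $0\le H(p_j)\le H_0$.

Let $\Phi(s)=s\log s-s+1$. This function is convex and nonnegative, and $\Phi(s)\ge(1-s)^2/2$ on $[0,1]$. The relative entropy is $\KL(p\|q)=\sum_Iq(I)\Phi(p(I)/q(I))$. For stopping times $i\le j\le\infty$, the martingale property gives
\begin{equation}\label{entropy}
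\mathbf E[\KL(p_j\|p_i)\mid\cF_i]=H(p_i)-\mathbf E[H(p_j)\mid\cF_i].
\end{equation}

We also use the classical energy inequality (see \cite{Garsia73}). If $a_j\ge0$ is adapted and $\mathbf E[\sum_{j\ge i}a_j\mid\cF_i]\le A$ for every $i$, then
\begin{equation}\label{energy}
\mathbf E\Big(\sum_ja_j\Big)^s\le s!\,A^s\qquad(s=1,2,\dots).
\end{equation}
Indeed, the power is at most $s!\sum_{j_1\le\dots\le j_s}a_{j_1}\cdots a_{j_s}$, and one conditions successively.

\paragraph{Weights.}
Let $K$ be the least integer with $2^K\ge2C_0\Lambda^r$, so that $K\le C\theta$. For a relevant cube $Q$, let $\hat Q$ be its ancestor $\max\{\ell(Q),K\}$ generations up, or $Q_0$ if there is no such ancestor. Then $z^*\in\hat Q$. Define
\[
w(Q)=\min\{\KL(p_Q\|p_{\hat Q}),\theta\},\qquad W=\sum_{Q\text{ relevant}}w(Q).
\]

\begin{lemma}\label{lem:weight}
$\E W\le C\theta\Lambda^{r/2}H_0$.
\end{lemma}
\begin{proof}
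For $k\ge1$ let $Y_k(z)=\sum_{j\ge0}\min\{\KL(p_j\|p_{j-k}),\theta\}$. Given $\cF_i$, the terms with $i\le j<i+k$ sum to at most $k\theta$. By \eqref{entropy} and telescoping, those with $j\ge i+k$ have conditional expected sum at most $kH_0$. Hence \eqref{energy} gives
\[
\mathbf EY_k\le2kH_0,\qquad(\mathbf EY_k^3)^{1/3}\le CkH_0 .
\]
If $Q$ is relevant and $\ell(Q)=k>K$, then \eqref{relevant} gives $\|z-z^*\|\ge2^kd/(2C_0)$ on $Q$. By Lemma \ref{lem:tilt}, this event has probability at most $C2^{-k}|Q|$. Use this bound for $\ell(Q)>K$ and \eqref{prel} for $\ell(Q)\le K$. Since the laws $p_Q$ do not depend on $c$,
\[
\E W\le C\int_{Q_0}\pi Y_K+C\sum_{k>K}2^{-k}\int_{Q_0}Y_k .
\]
By H\"older's inequality and \eqref{piint}, the first integral is at most $C|Q_0|^{1/6}\cdot|Q_0|^{1/3}KH_0$. The sum is at most $CK2^{-K}|Q_0|H_0\le CKH_0$.
\end{proof}

\paragraph{Epochs.}
Divide the generations into epochs $[j_\nu,j_{\nu+1})$ as follows. Put $j_0=0$. Given $j_\nu<\infty$, let $q_\nu=p_{j_\nu}$. A color $I$ becomes \emph{spoiled} at the first $j>j_\nu$ with $p_j(I)<(1-\phi)q_\nu(I)$. Let $j_{\nu+1}\le\infty$ be the first generation by which the spoiled colors have $q_\nu$-mass greater than $\phi$.

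Let $\cG_\nu$ consist of the colors of positive $q_\nu$-mass that are not spoiled before $j_{\nu+1}$. Then
\begin{equation}\label{epoch}
q_\nu(\cG_\nu)\ge1-\phi,\qquad p_j\ge(1-\phi)q_\nu\ \text{ on }\cG_\nu\quad(j_\nu\le j<j_{\nu+1}).
\end{equation}
Let $J(z)$ be the number of epochs of $z$, with $J=0$ outside $Q_0$.

\begin{lemma}\label{lem:epochs}
$\E J(z^*)\le C\Lambda^{1/4}\phi^{-3}H_0$.
\end{lemma}
\begin{proof}
For each color of positive $q_\nu$-mass, $\Phi(p_j(I)/q_\nu(I))$ is a nonnegative submartingale from time $j_\nu$ on, and it is bounded given $\cF_{j_\nu}$. It is at least $\phi^2/2$ when the color becomes spoiled. Apply optional stopping at the earlier of that time and $j_{\nu+1}$, and sum with weights $q_\nu(I)$. This gives
\[
\mathbf E[\KL(p_{j_{\nu+1}}\|q_\nu)\mid\cF_{j_\nu}]\ge\tfrac12\phi^3\,\mathbf P[j_{\nu+1}<\infty\mid\cF_{j_\nu}].
\]
By \eqref{entropy} and telescoping, the conditional expected number of epochs that follow any given epoch is at most $2\phi^{-3}H_0$. Thus \eqref{energy} applies, with $A=1+2\phi^{-3}H_0$, to the indicators that generation $j$ starts an epoch. Finally, \eqref{density} gives
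\[
\E J(z^*)\le\big(|Q_0|\,\mathbf EJ^{4r}\big)^{1/(4r)}\le C\Lambda^{1/4}\phi^{-3}H_0 .\qedhere
\]
\end{proof}

\subsection{A hitting lemma}

\begin{lemma}\label{lem:hit}
Let $q$ be a probability on a finite set, let $\cT_1,\dots,\cT_N$ be subsets of $q$-mass at least $\phi$, and let $0<\kappa\le1$. At each stage of a random process, one set $\cT_i$ containing no previously drawn element is named, as a function of the past. An element is then drawn from a conditional law that is at least $\kappa q$ on the named set. Other draws may occur between stages. Then the expected number of stages is at most $3(1+\log N)/(\kappa\phi^2)$.
\end{lemma}
\begin{proof}
Let $\cT_{(s)}$ be the set named at stage $s$. Give $\cT_i$ the score $\kappa\sum_sq(\cT_{(s)}\cap\cT_i)$, summed over the completed stages. At each stage, $\cT_i$ is hit with probability at least the increase in its score. Since $(1-x)e^x\le1$, the sum of $e^{\text{score}}$ over the sets not yet hit is a nonnegative supermartingale starting from at most $N$.

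Suppose there are at least $k$ stages. The Cauchy--Schwarz inequality, applied to $\sum_{s\le k}1_{\cT_{(s)}}$, gives
\[
\sum_{s<s'\le k}q(\cT_{(s)}\cap\cT_{(s')})\ge\tfrac12(k^2\phi^2-k).
\]
So some set has score at least $\kappa(k\phi^2-1)/2$ at a moment when it is named, and it has not been hit by then. By the maximal inequality for nonnegative supermartingales, this has probability at most $\min\{1,Ne^{-\kappa(k\phi^2-1)/2}\}$. The sum of these bounds over $k\ge1$ is at most their integral over $k>0$, which equals $\phi^{-2}(1+(2\log N+2)/\kappa)$.
\end{proof}

\subsection{Proof of part 1 of Theorem \ref{thm:main}}
By \eqref{stop} and part 4 of Proposition \ref{pro:prox}, the output is almost surely determining. It remains to count the rounds assigned to $Q_0$. Fix $c$ with $z^*\in Q_0$ and with $W$ and $J(z^*)$ finite.

At most $W/\theta$ relevant cubes have $w(Q)=\theta$, and each is visited at most once. Call the other relevant cubes \emph{light}. Assign a light cube $Q$ to the epoch of $z^*$ that contains the generation of $\hat Q$. Let $W_\nu$ be the total weight assigned to epoch $\nu$. Fix an epoch and write $q=q_\nu$ and $\cG=\cG_\nu$.

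\emph{Targets for single cubes.} For a light cube $Q$ of this epoch, put
\[
\cE=\{I:p_Q(I)<\tfrac12p_{\hat Q}(I)\},\qquad\cT(Q)=\cG\setminus\cE .
\]
We claim that
\begin{equation}\label{target}
p_Q\ge q/4\ \text{ on }\cT(Q),\qquad q(\cG\setminus\cT(Q))\le16w(Q),\qquad q(\cT(Q))\ge\phi .
\end{equation}
The first assertion follows from \eqref{epoch}. For the second, $\Phi\ge\frac18$ on $[0,\frac12]$, so $p_{\hat Q}(\cE)\le8w(Q)$; moreover $q\le2p_{\hat Q}$ on $\cG$.

For the third, note that $p_Q(\cE^c)\ge\frac12$. The log-sum inequality for the partition $\{\cE,\cE^c\}$ gives
\[
\theta>\KL(p_Q\|p_{\hat Q})\ge\frac12\log\frac1{p_{\hat Q}(\cE^c)}-\log2 .
\]
Hence $p_{\hat Q}(\cE^c)\ge e^{-2\theta}/4=3\phi$. By \eqref{epoch}, $p_{\hat Q}$ is the sum of $(1-\phi)q1_\cG$ and a nonnegative measure of mass at most $2\phi$. Therefore $3\phi\le q(\cT(Q))+2\phi$, which proves \eqref{target}.

\emph{Grouping.} Let each light cube of the epoch with $w(Q)>\frac1{64}$ form a group by itself. Enumerate the remaining ones, and close a group as soon as its total weight exceeds $\frac1{64}$. Any cubes left over form a last, possibly infinite, group. There are at most $1+64W_\nu$ groups, and those formed by enumeration have weight at most $\frac1{32}$.

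The target of a group is the intersection of its sets $\cT(Q)$. By \eqref{target}, its $q$-mass is at least $\phi$ for a group of the first kind, and at least $1-\phi-\frac12\ge\phi$ for the others.

\emph{Counting.} When a light cube of the epoch is visited, name the target of its group. By \eqref{target} and Lemma \ref{lem:visit}, this target contains no previously drawn color, and the law of the new color is at least $\kappa_0q/4$ on it. Lemma \ref{lem:hit} bounds the expected number of such visits by
\[
C\phi^{-2}\big(1+\log(1+64W_\nu)\big)\le C\phi^{-3}+CW_\nu/\theta .
\]
Here we used $\log(1+x)\le\log(1/\eta)+\eta x$ with $\eta=\phi^2/(1+\theta)$.

Summing over epochs, the conditional expected number of rounds assigned to $Q_0$ is at most $CW/\theta+C\phi^{-3}J(z^*)$. Now average over $c$, apply Lemmas \ref{lem:weight} and \ref{lem:epochs}, and sum over the roots:
\[
\E T\le C\Lambda^{r/2}H_0+C\phi^{-6}\Lambda^{1/4}H_0\le C\Lambda^{r/2}H_0 .
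\]
The last step uses $\phi^{-6}=12^6(2\Lambda)^{1/4}$ and $r\ge1$. The bound is uniform in $c''$, and $|\cS|\le(n+1)(T+1)$. \qed

\section{Proofs in Section 4}

\subsection{Proof of Theorem \ref{thm:deda}}
For each $b$, the functions in \eqref{pen} satisfy Assumption 1 with constant $(1+\lambda)L$. Theorem \ref{thm:main} gives the size bound. Almost surely, the penalized programs with data $\cS$ and $\cD$ have the same value and the same unique solution $x^*$.

Fix $c$. Put $f_c(x)=f(x)-c\cdot x$, $G(x)=\max_{\xi\in\cD}\max_jg_j(x,\xi)$, $b_0=\min_XG$ and
\[
V(b)=\min_X\{f_c+\lambda(G-b)_+\}.
\]
The function $V$ is Lipschitz and nonincreasing. On $[b_0,\infty)$ it lies between $\min f_c$ and $\max f_c$. If some minimizer has $G>b$ and $V'(b)$ exists, then $V'(b)\le-\lambda$. The set of $b\ge b_0$ that have such a minimizer therefore has measure at most $\omega/\lambda$. Exclude this set and the interval $[b_0-\omega/\lambda,b_0)$. The excluded event has probability at most $2\omega/(\lambda\tau)=\delta$. Two cases remain.

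If $b\ge b_0$, then $x^*$ is feasible for DeDA($\cD$). Every $x$ that is feasible for DeDA($\cS$) satisfies $f_c(x)=F_\cS(x)-c\cdot x\ge f_c(x^*)$, with equality only at $x^*$. So $x^*$ is the unique solution of both programs.

If $b<b_0-\omega/\lambda$, then $v_\cS=V(b)>\max f_c$. Hence no $x$ has zero penalty on $\cS$, and both programs are infeasible. \qed

\subsection{Proof of Corollary \ref{cor:int}}
The set $\Xi_\alpha$ has at most $1/\alpha$ points, and the case of one point is trivial. Apply Theorem \ref{thm:deda} to $\cD=\Xi_\alpha$. The resulting set $\cS$ is independent of the sample. Each of its points is missed by the sample with probability at most $e^{-\alpha N}$, so some point is missed with probability at most $e^{-\alpha N}\E|\cS|$. Every subset of $\cD$ that contains a determining set is determining. \qed

\subsection{Proof of Corollary \ref{cor:cont}}
Parts 1 and 2 of Proposition \ref{pro:prox} remain valid for compact $\cD$. Helly's theorem for compact convex sets shows that $M_\cD(z)$ is the supremum of $M_I(z)$ over $(n+1)$-tuples $I$. By continuity and compactness the supremum is attained, and a maximizer $I(z)$ can be chosen in a Borel way. Appendices B.2--B.4 use finiteness of $\cD$ only for the bound $T\le D$, which the proof of part 2 of Theorem \ref{thm:main} does not need. That part gives the size bound.

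Suppose the perturbed PECO is feasible, with value $v$. The argument of C.1 shows that, outside an event of probability at most $\delta$, we have $f_c+\lambda(G-b)_+\ge v$ on $X$. The program with penalty $2\lambda$ has value at most $v$, so
\[
f_c(\hat x)+2\lambda(G(\hat x)-b)_+\le v+\varepsilon .
\]
It follows that $f_c(\hat x)\le v+\varepsilon$ and $(G(\hat x)-b)_+\le\varepsilon/\lambda$. \qed

\begin{thebibliography}{99}\small
\bibitem{Amenta96} N. Amenta, \emph{A short proof of an interesting Helly-type theorem}, Discrete Comput. Geom., 15 (1996).
\bibitem{BCG21} F. Bachoc, T. Cesari, and S. Gerchinovitz, \emph{Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates}, NeurIPS, 2021.
\bibitem{BL88} I. B\'ar\'any and D. G. Larman, \emph{Convex bodies, economic cap coverings, random polytopes}, Mathematika, 35 (1988).
\bibitem{BV06} R. Beier and B. V\"ocking, \emph{Typical properties of winners and losers in discrete optimization}, SIAM J. Comput., 35 (2006).
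\bibitem{BF76} J. W. Blankenship and J. E. Falk, \emph{Infinitely constrained optimization problems}, J. Optim. Theory Appl., 19 (1976).
\bibitem{CC05} G. Calafiore and M. C. Campi, \emph{Uncertain convex programs: randomized solutions and confidence levels}, Math. Program., 102 (2005).
\bibitem{CGR18} M. C. Campi, S. Garatti, and F. A. Ramponi, \emph{A general scenario theory for nonconvex optimization and decision making}, IEEE Trans. Automat. Control, 63 (2018).
\bibitem{Clarke76} F. H. Clarke, \emph{A new approach to Lagrange multipliers}, Math. Oper. Res., 1 (1976).
\bibitem{Clarkson95} K. L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM, 42 (1995).
\bibitem{Demouth09} J. Demouth, O. Devillers, M. Glisse, and X. Goaoc, \emph{Helly-type theorems for approximate covering}, Discrete Comput. Geom., 42 (2009).
\bibitem{DK94} K. Du and R. B. Kearfott, \emph{The cluster problem in multivariate global optimization}, J. Global Optim., 5 (1994).
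\bibitem{Gallo26} A. J. Gallo, M. Zoggia, A. Falsone, M. Prandini, and S. Garatti, \emph{Robustness certificates in data-driven non-convex optimization with additively-uncertain constraints}, arXiv:2602.21090, 2026.
\bibitem{GC25} S. Garatti and M. C. Campi, \emph{Non-convex scenario optimization}, Math. Program., 209 (2025).
\bibitem{Garsia73} A. M. Garsia, \emph{Martingale Inequalities}, Benjamin, 1973.
\bibitem{Goaoc17} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner, \emph{Bounding Helly numbers via Betti numbers}, in A Journey Through Discrete Mathematics, Springer, 2017.
\bibitem{HS12} M. Hochman and P. Shmerkin, \emph{Local entropy averages and projections of fractal measures}, Ann. of Math., 175 (2012).
\bibitem{HP13} T. Hyt\"onen and C. P\'erez, \emph{Sharp weighted bounds involving $A_\infty$}, Anal. PDE, 6 (2013).
\bibitem{Levin69} V. L. Levin, \emph{Application of E. Helly's theorem to convex programming, problems of best approximation and related questions}, Math. USSR-Sb., 8 (1969).
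\bibitem{Li22} Q. Li, \emph{Probable event constrained optimization and a data-embedded solution paradigm}, arXiv:2209.01119, 2022.
\bibitem{Li26} Q. Li, \emph{A data-embedded solution paradigm for nonconvex probable event constrained optimization}, arXiv:2604.18997, 2026.
\bibitem{RW98} R. T. Rockafellar and R. J-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{ST04} D. A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004).
\bibitem{SR79} J. E. Spingarn and R. T. Rockafellar, \emph{The generic nature of optimality conditions in nonlinear programming}, Math. Oper. Res., 4 (1979).
\end{thebibliography}

\end{document}
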